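\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{{\bf X}}

\title{Limitations on intermittent estimation\\ with unlimited hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss proved that an intermittent forecaster which eventually predicts at every time on Markov chains is inconsistent, with positive probability, on some stationary ergodic binary process. We show that this obstruction survives unlimited hindsight. Before deciding whether and how to estimate $P(X_{n+1}=1|X_0,\dots,X_n)$, the statistician may read any finite, data dependent amount of the past and future of the sample path, and of a fixed number of independent paths. If on Markov chains the estimated times have density one, then on some finitarily Markovian process the upper limit of the error is almost surely at least $1/2$. Any prescribed sublinear moment of the memory length of this process can be made finite, whereas a finite mean permits estimation in hindsight at all times. We also determine how much a universally consistent scheme with hindsight can be required to do on Markov chains. It can cover the times $s_1<s_2<\cdots$ if and only if $s_{i+c}-s_i\to\infty$ for some $c$, and it can cover $f(n)$ of the first $n$ times if and only if $f(n)=o(n)$.
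\end{abstract}

\section{Introduction and Statement of Results}

Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary and ergodic binary process with unknown law. Write $X_m^n=(X_m,\dots,X_n)$ and
$$
p_n=P(X_{n+1}=1|X_0^n).
$$
Our subject goes back to a question of Cover \cite{Cover}.

\bigskip\noindent{\bf Problem 1}

{\it Can one compute from $X_0^n$ a number $h_n$ so that $h_n-p_n\to0$ almost surely, whatever the process?}

\bigskip\noindent
Bailey \cite{Bailey} proved that one cannot. Simpler counterexamples were found by B.~Ryabko \cite{BR} and by Gy\"orfi, Morvai and Yakowitz \cite{GMY}. The answer changes if the forecaster may choose when to speak. Morvai \cite{Mo} gave an infinite sequence of stopping times, and estimates at those times, whose error tends to zero almost surely for every process. When the entropy is positive these times grow like a tower of exponentials. On Markov chains, in contrast, no time need be skipped. (Throughout, a {\it Markov chain} is a stationary ergodic binary chain of some finite order.)

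\bigskip\noindent{\bf Problem 2}

{\it Can a forecaster be consistent along its stopping times for every process, and skip only finitely many times on each Markov chain?}

\bigskip\noindent
Morvai and Weiss \cite{MWlim} showed that it cannot, and theirs is the theorem we improve. Their proof gives infinitely many errors of size at least $1/4$ with probability at least $1/16$. In their counterexample $P(X_1=1|X_{-\infty}^0)$ is almost surely continuous, meaning that its restriction to some set of full measure is continuous in the product topology. This is implied by the following property.

\bigskip\noindent{\sc Definition}
A word $w$ of positive probability is a {\it memory word} if $P(X_1=1|X_{-\infty}^0)$ is almost surely constant on the event that $X_{-\infty}^0$ ends with $w$. The {\it memory length} $K$ is the least $k$ for which $X_{-k+1}^0$ is a memory word. The process is {\it finitarily Markovian} if $K<\infty$ almost surely.

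\bigskip
For finitarily Markovian processes Morvai and Weiss obtained consistent forecasts along stopping times of positive density \cite{MWpred}, and then of density at least $1-\epsilon$ \cite{MWmem}. In the latter paper they asked whether $\epsilon$ can be removed. They later reached density one under an exponential condition on the tail of $K$ \cite{MWexp}.

The counterexamples of \cite{BR,GMY,MWlim} defeat the forecaster by showing it a context that it has not met before. If it could wait for that context to recur many times, it would find the right answer. Since the whole sample path determines the law, and hence every $p_n$, one might expect enough waiting to remove the difficulty in general.

\bigskip\noindent{\bf Problem 3}

{\it Does Problem 2 become solvable if the statistician may go on observing for as long as he wishes before he announces an estimate of $p_n$? If not, at which times can he be required to estimate?}

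\bigskip\noindent{\sc Definition}
Fix $r\ge1$. The data $\bX$ consist of the two-sided path $X$ and $r-1$ further independent paths with the same law. Let ${\cal G}_t$ be generated by the coordinates in $[-t,t]$ of all $r$ paths. A {\it scheme with hindsight}, or simply a {\it scheme}, assigns to each $n\ge0$ a $({\cal G}_t)$-stopping time $\tau_n$, possibly infinite, and an estimate $h_n\in[0,1]$ such that $h_n1_{\{\tau_n\le t\}}$ is ${\cal G}_t$-measurable for all $t$. Put
$$
\Lambda=\{n:\tau_n<\infty\},\qquad
\Delta=\limsup_{n\to\infty,\ n\in\Lambda}|h_n-p_n|,
$$
with $\Delta=0$ if $\Lambda$ is finite. The scheme is {\it consistent} for a process if $\Delta=0$ almost surely. It is {\it universally consistent} if this holds for every stationary ergodic binary process.

\bigskip
An ordinary intermittent forecaster is the special case in which $\tau_n\in\{n,\infty\}$ and only $X_0^n$ is used.

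\begin{theorem}\label{T1}
Suppose that for every Markov chain the set $\Lambda$ of a scheme with hindsight has density one almost surely. Let $\phi\ge0$ be nondecreasing with $\phi(k)/k\to0$. Then there is a stationary ergodic finitarily Markovian binary process with $E\phi(K)<\infty$ for which
$$
P(\Delta\ge1/2)=1.
$$
If the scheme is also consistent for all Markov chains, the process can be chosen so that $P(\Delta=1)=1$.
\end{theorem}

The restriction on $\phi$ is exactly the right one.

\begin{theorem}\label{T2}
There is a scheme with hindsight that estimates at every $n$, almost surely, and is consistent for every stationary ergodic binary process with $EK<\infty$.
\end{theorem}

The next two theorems answer the second part of Problem 3. Say that a scheme {\it covers} a set $S$ if, for every Markov chain, $S\setminus\Lambda$ is almost surely finite.

\begin{theorem}\label{T3}
Let $S=\{s_1<s_2<\cdots\}$ be a set of nonnegative integers.
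\begin{itemize}
\item[(a)] If $s_{i+c}-s_i\to\infty$ for some $c\ge1$, then some universally consistent scheme with hindsight covers $S$. It reads only $X_0,X_1,\dots$, and its set $\Lambda$ is almost surely infinite for every process.
\item[(b)] Otherwise, for every scheme with hindsight that covers $S$ there is a stationary ergodic finitarily Markovian binary process with $P(\Delta\ge1/2)=1$. For this process $P(X_1=1|X_{-\infty}^0)$ has a version that is continuous except at one point.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T4}
Let $f\ge0$, and consider the schemes with hindsight such that, for every Markov chain, almost surely $|\Lambda\cap[0,n)|\ge f(n)$ for all large $n$. If $f(n)=o(n)$, one of them is universally consistent. Otherwise each of them has $P(\Delta\ge1/2)=1$ for some stationary ergodic binary process.
\end{theorem}

\bigskip\noindent{\bf Remark:}
Theorem \ref{T1} and Theorem \ref{T3}(b) each contain the theorem of \cite{MWlim}. Applied to ordinary forecasters, Theorem \ref{T1} also answers the question of \cite{MWmem} in the negative. Its density one cannot be lowered to $1-\epsilon$, by \cite{MWmem}. The bound $1/2$ cannot be raised, as $h_n\equiv1/2$ shows. The exceptional point in Theorem \ref{T3}(b) cannot be removed, because Problem 1 is solvable when the conditional probability is continuous everywhere \cite{MWfor}.

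The squares fall under Theorem \ref{T3}(a). The primes fall under (b), by Maynard's theorem \cite{May} that $\liminf_i(s_{i+c}-s_i)<\infty$ for every $c$ when $s_i$ is the $i$th prime. So does any set, however sparse, that contains arbitrarily long intervals. Our positive results use hindsight, and we make no such claims for ordinary forecasters.

We take from \cite{BR,GMY,MWlim} the plan of building a counterexample through a sequence of Markov chains adapted to the scheme. A different source of error is needed here, since the process in \cite{MWlim} has $EK<\infty$ and is handled by Theorem \ref{T2}. We use rare switching between regimes, a device that D.~Ryabko \cite{DR} applied to the discrimination of processes. Theorem \ref{T2} is a simple application of the recurrence estimates of \cite{Mo,MWmem}.

\section{Proof of Theorem \ref{T1}}

We attach a hidden bit to a rare word and redraw this bit very seldom. While the bit is $0$, the observer sees exactly what he would have seen without it. Yet at the first appearance of the word, $p_n$ is close to the prior probability that the bit is $1$.

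\medskip\noindent{\bf Step 1. A renewal process.}
Let $Z$ be the stationary binary renewal process whose successive ones are at distance $j+2$ with probability $2^{-j}$, $j\ge1$. Read in either direction, it has two forced zeros after each one, and its other symbols are fair coin tosses. It is a mixing Markov chain with $P(Z_0=1)=1/4$. A time $t$ with $Z_t=1$ is a {\it renewal}. It has {\it type} $j$ if the preceding renewal is $t-j-2$. A given time is a renewal of type $j$ with probability $\alpha_j=2^{-j-2}$.

Read $Z$ backwards from a renewal $t$, and let $u$ be the position of the $d$th toss. We call $Z_u^t$ the {\it $d$-word} of $t$. There are $2^d$ possible $d$-words. They have length at most $3d+1$, and none is a suffix of another. For $d\ge j$, exactly $2^{d-j}$ of them have type $j$. Every $d$-word $w$ satisfies
\begin{equation}\label{word}
P(w\mbox{ ends at }t)=2^{-d-2},\qquad
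P(w\mbox{ ends at }t\,|Z_{t+1}^\infty)\le2^{-d}.
\end{equation}
A word that ends both at $t$ and at $t-i$ is a suffix of the periodic repetition of $Z_{t-i+1}^t$. Thus, given $Z_{t-i+1}^\infty$, at most one $d$-word can do so. For $i\ge j+3$ these coordinates also decide whether $t$ has type $j$. Summing (\ref{word}) over $1\le i\le n$ gives
\begin{equation}\label{repeat}
P(t\mbox{ has type }j\mbox{ and its $d$-word also ends in }[t-n,t))
\le(n\alpha_j+j+2)2^{-d}.
\end{equation}

\medskip\noindent{\bf Step 2. The marks.}
At stage $j\ge1$ we shall choose an integer $d_j\ge j$, a $d_j$-word $w_j$ of type $j$, a number $q_j\in[0,1)$ and an integer $\ell_j>\ell_{j-1}$, where $\ell_0=0$. A {\it $j$-site} is a time at which $w_j$ ends in $Z$. Sites of different stages are distinct, since their types differ.

Divide the $j$-sites into clusters by cutting wherever two consecutive ones are more than $2\ell_j+1$ apart. Almost surely all clusters are finite. Let $\{U_t\}$ be independent uniform variables on $[0,1]$, independent of $Z$. All sites of a cluster whose first site is $t$ receive the {\it mark} $1_{\{U_t<q_j\}}$.

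Let $X^{[j]}$ be obtained from $Z$ by replacing the zero that follows each $i$-site, $i\le j$, by the mark of that site. Thus $X^{[0]}=Z$. Our process is $X=X^{[\infty]}$. All these processes are stationary codings of the mixing process $(Z,U)$, so they are ergodic. In each of them the pattern $01$ ends at $t$ exactly when $Z_t=1$.

The past of $X^{[j]}$ up to $t$ therefore determines $Z_{-\infty}^t$, and it is a function of $Z_{-\infty}^t$ and $U_{-\infty}^{t-1}$. Given this past, the next symbol has the following law.
\begin{itemize}
\item[I.] If $Z_t=0$, it is $0$ when $Z_{t-1}=1$ and a fair toss otherwise.
\item[II.] If $t$ is a renewal but not an $i$-site for any $i\le j$, it is $0$.
\item[III.] If $t$ is an $i$-site, $i\le j$, it repeats the mark of the preceding $i$-site when that site is within distance $2\ell_i+1$. Otherwise it is $1$ with probability $q_i$.
\end{itemize}
For finite $j$ these rules involve boundedly many coordinates, so $X^{[j]}$ is a Markov chain. We apply the construction to $r$ independent copies of $(Z,U)$ to get $\bX^{[j]}$ and $\bX$. Sites refer to the first copy unless we say otherwise.

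\medskip\noindent{\bf Step 3. Choice of the parameters.}
Stage $j$ will also produce an event $C_j$ determined by $\bX^{[j]}$. The stages are grouped into consecutive rounds $e=1,2,\dots$, and in round $e$ we put $\theta=2^{-e}$. Let $D$ be the event that none of the $C_i$ produced so far in the current round occurs. The round ends as soon as $P(D)<\theta$.

Consider stage $j$, and put $a=P(D)\ge\theta$. In this step $\Lambda$, $\tau_t$ and $h_t$ refer to the scheme run on $\bX^{[j-1]}$. For large $n$ define $d$ by
$$
2n/a\le2^d<4n/a.
$$
For a $d$-word $w$ of type $j$, let $t(w)$ be the first time $t\ge-1$ at which $w$ ends.

By mixing, $P(D,\ t\mbox{ has type }j)\to a\alpha_j$ as $t\to\infty$. The density hypothesis gives $\sum_{t<n}P(t\notin\Lambda)=o(n)$. The right side of (\ref{repeat}) is at most $a\alpha_j/2+o(1)$. A renewal $t\in(3d,n)$ of type $j$ that avoids the event in (\ref{repeat}) equals $t(w)$ for its own $d$-word $w$. Hence, for large $n$,
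$$
\sum_w P(D,\ 3d<t(w)<n,\ t(w)\in\Lambda)\ge na\alpha_j/3.
$$
The sum has $2^{d-j}<16\alpha_jn/a$ terms, so one of them exceeds $a^2/48$. Let $w_j$ be the corresponding word, and put $d_j=d$ and $t_j=t(w_j)$. We take $n$ so large that also
\begin{equation}\label{large}
r(2\ell_{j-1}+2)2^{-d_j}\le2^{-j},\qquad \sup_{k\ge d_j}\phi(k)/k\le2^{-j}.
\end{equation}

Every number is at distance at least $(1-\theta)/2$ from one of $0$ and $1-\theta$. We can therefore choose $q_j\in\{0,1-\theta\}$, and then $\ell_j>\ell_{j-1}$, so that
\begin{equation}\label{good}
G_j=D\cap\{t_j>3d_j,\ \tau_{t_j}\le\ell_j,\ |h_{t_j}-q_j|\ge(1-\theta)/2\}
\end{equation}
has probability at least $a^2/100$. This event is determined by $\bX^{[j-1]}$.

Let $C_j$ be the part of $G_j$ on which, in all $r$ copies, every $j$-site in $[-\ell_j-1,\ell_j]$ has mark $0$. In each copy these sites meet at most one cluster, and the variable $U_t$ that marks this cluster is not used in $\bX^{[j-1]}$. Hence
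$$
P(C_j)\ge\theta^rP(G_j)\ge\theta^{r+2}/100.
$$
As $C_j\subseteq D$, each round ends after finitely many stages. By the Borel--Cantelli lemma, almost surely every sufficiently late round contains a stage $j$ for which $C_j$ occurs.

\medskip\noindent{\bf Step 4. The errors.}
By (\ref{large}) and the Borel--Cantelli lemma, almost surely for all large $i$ no copy has an $i$-site in $[-\ell_{i-1}-1,\ell_{i-1}]$. So for all large $j$ we have $\bX=\bX^{[j]}$ on $[-\ell_j,\ell_j]$. On $C_j$ we also have $\bX^{[j]}=\bX^{[j-1]}$ on this interval. The scheme run on $\bX$ then announces at $t_j$ the same estimate as in (\ref{good}).

We now compute the true conditional probability for $X$. Let $\nu_j$ be the first $j$-site greater than $3d_j$. This is a stopping time for $\sigma(X_0^t)$. The event $A_j=\{\nu_j=t_j\}$ contains $C_j$, and
$$
P(A_j^c)\le(3d_j+2)2^{-d_j-2}.
$$
On $A_j$ the segment $X_0^{\nu_j}$ displays no mark of a $j$-site. Thus, with $v={\rm sgn}(p_{\nu_j}-q_j)$, the variable $v1_{A_j}$ is a function of $Z$ and of the marks of the other stages. Given these, $X_{\nu_j+1}$ has mean $q_j$. It follows that
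$$
E|p_{\nu_j}-q_j|=E\,v(X_{\nu_j+1}-q_j)\le P(A_j^c).
$$
The bound is summable, so $p_{\nu_j}-q_j\to0$ almost surely. Since $\nu_j\to\infty$ and $\theta\to0$, we get $\Delta\ge1/2$ almost surely.

Suppose that the scheme is also consistent for Markov chains. For $X^{[j-1]}$ the true conditional probability is $0$ at every renewal $t\ge j+3$ of type $j$. So in Step 3 the probability that $h_t>\theta$ at some such $t\in\Lambda$ with $t>3d$ tends to zero as $n\to\infty$. We may then take $q_j=1-\theta$ and replace $(1-\theta)/2$ by $1-2\theta$ in (\ref{good}). This gives $\Delta=1$ almost surely.

\medskip\noindent{\bf Step 5. The memory length.}
We use rules I--III for $X$. If $Z_0=0$, then $K\le3$.

Suppose that $0$ is a renewal of type $j$ but not a site. The backward reading first disagrees with $w_j$ at some toss $i>j$, and then $K\le3i+2$. Each pair $(j,i)$ has probability at most $2^{-i}$, and $\sum_{j<i}(3i+2)2^{-i}<\infty$. This case makes a finite contribution to $EK$, and hence to $E\phi(K)$.

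Finally, if $0$ is a $j$-site and the preceding one is $-R$, then $K\le R+3d_j+2$. Kac's formula gives $E(R;\ 0\mbox{ is a $j$-site})=1$. By (\ref{large}),
$$
E(\phi(K);\ 0\mbox{ is a $j$-site})\le2^{-j}\left(1+(3d_j+2)2^{-d_j-2}\right)\le2^{1-j}.
$$
Thus $K<\infty$ almost surely and $E\phi(K)<\infty$. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}

Put $h_0=0$. For $n\ge1$ wait until the word $X_0^n$ has recurred $n$ times, and let $h_n$ be the average of the $n$ symbols that follow these recurrences. The wait is almost surely finite by Poincar\'e's theorem.

Given that $X_0^n$ equals a particular memory word, these symbols are independent with mean $p_n$. By Hoeffding's inequality and stationarity,
$$
P(|h_n-p_n|>\epsilon)\le2e^{-2n\epsilon^2}+P(K>n+1).
$$
This is summable when $EK<\infty$, which proves Theorem \ref{T2}.

\section{Proof of Theorem \ref{T3}}

We write $T$ for the left shift.

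\bigskip\noindent{\sc Proof of part} (a).
Let $\Pi_j$ be the finite set of maps $\pi:\{0,1\}^j\to\{0,1/j,\dots,1\}$, and write $\pi_t=\pi(X_{t-j+1}^t)$. We first construct a test of whether the table $\pi$ fits the data. What matters is that the bound in (ii) depends neither on $N$ nor on the process.

\begin{lemma}\label{test}
Let $N\ge j\ge1$. There are events $B_\pi$, $\pi\in\Pi_j$, determined by finitely many of $X_0,X_1,\dots$, with the following properties.
\begin{itemize}
\item[(i)] For each Markov chain of order at most $j$, some $\pi$ has $P(B_\pi)\ge1-j^{-2}$.
\item[(ii)] Let $B_\pi^*=\bigcup_{t=0}^NT^{-t}B_\pi$. For each stationary process and each $\pi$,
$$
\sum_{n=j}^NP(B^*_\pi,\ |p_n-\pi_n|>2/j)\le j^2.
$$
\end{itemize}
\end{lemma}

\noindent{\sc Proof:}
Put $\epsilon=1/j$ and $\delta=1/(20N)$. Let $\cal V$ be the set of all maps $v:\{0,1\}^{N+1}\to\{-1,0,1\}$. Choose integers $M$ and $L$ with $|{\cal V}|M^{-1/2}\le\delta j^{-2}$ and $L\ge(N+M)/\delta^2$. Write $v_t=v(X_{t-N}^t)$ and define
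$$
Y_t^v=v_t(X_{t+1}-\pi_t)-\epsilon|v_t|,\qquad
b=\max_{v\in{\cal V}}\frac1M\sum_{t=N}^{N+M-1}Y_t^v,\qquad
\bar b=\frac1L\sum_{t=0}^{L-1}b\circ T^t .
$$
Note that $0\le b\le1$. Let $B_\pi=\{\bar b\le\delta\}$.

For (i), take $\pi$ within $\epsilon$ of the transition table $g$ of the chain. Then $Y_t^v\le v_t(X_{t+1}-g(X_{t-j+1}^t))$, and the right side is a martingale difference bounded by one. Hence $E\bar b=Eb\le|{\cal V}|M^{-1/2}$, and Markov's inequality gives (i).

For (ii) we first show, by a covering argument like that of \cite[Lemma 4]{MWfor}, that
\begin{equation}\label{cover}
E(b;\ \bar b\le3\delta)\le3\delta.
\end{equation}
If $u$ is the first time in $[0,L)$ with $\bar b\circ T^u\le3\delta$, then
$$
\sum_{t=0}^{L-1}(b1_{\{\bar b\le3\delta\}})\circ T^t\le\sum_{t=u}^{u+L-1}b\circ T^t\le3\delta L.
$$
If there is no such time, the left side is zero. Taking expectations gives (\ref{cover}).

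Let $\psi=\min(1,(3-\bar b/\delta)^+)$. For $0\le t\le N+M$ we have $|\bar b\circ T^t-\bar b|\le t/L\le\delta^2$. Consequently $\psi=1$ on $B_\pi^*$, and $|\psi\circ T^t-\psi|\le\delta$. For $j\le n\le N\le t<N+M$, stationarity gives
$$
E\psi Y_n^v=E(\psi\circ T^{t-n})Y_t^v\le E\psi Y_t^v+2\delta.
$$
Averaging over $t$ and using (\ref{cover}), we get
\begin{equation}\label{five}
E\psi Y_n^v\le E\psi b+2\delta\le5\delta\qquad(v\in{\cal V}).
\end{equation}

Adjoin a binary variable $\xi$ with $P(\xi=1|X)=\psi$, and put $\tilde p_n=P(X_{n+1}=1|X_0^n,\xi)$. Pinsker's inequality and the chain rule for mutual information give
\begin{equation}\label{info}
\sum_{n\ge0}E(\tilde p_n-p_n)^2\le\frac12\sum_{n\ge0}I(\xi;X_{n+1}|X_0^n)\le\frac{\ln2}2.
\end{equation}
Let $J_n=\{|p_n-\pi_n|>2\epsilon\}$. As $j\le n\le N$, there is $v\in{\cal V}$ with $v_n={\rm sgn}(p_n-\pi_n)1_{J_n}$. For this $v$, (\ref{five}) yields
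$$
5\delta\ge E\xi Y_n^v\ge E\,\xi1_{J_n}(\epsilon-|\tilde p_n-p_n|)
\ge\frac\epsilon2E\psi1_{J_n}-\frac1{2\epsilon}E(\tilde p_n-p_n)^2.
$$
Summing over $n$ and using (\ref{info}), we obtain $\sum_{n=j}^NE\psi1_{J_n}\le10\delta Nj+j^2/2\le j^2$. This proves Lemma \ref{test}.

\bigskip
Finitely many consistent schemes can be merged into a consistent one: at each $n$ use the first estimate announced, breaking ties in a fixed order. The set $S$ is a union of $c$ sequences whose gaps tend to infinity, so we may assume $c=1$. Merging with the scheme of Morvai \cite{Mo} will make $\Lambda$ infinite for every process.

Let $s^+$ denote the successor of $s$ in $S$, and put $m_j=j^4|\Pi_j|$. Discard finitely many points of $S$ and divide the rest into consecutive nonempty finite blocks $S_1,S_2,\dots$ such that
$$
s\ge j\quad\mbox{and}\quad s^+-s\ge m_j\qquad(s\in S_j).
$$
For the $j$th block apply Lemma \ref{test} with $N=\max S_j+m_j$. If some $B_\pi$ occurs, take the first such $\pi$ and announce $h_s=\pi_s$ for all $s\in S_j$. Otherwise give no estimate in $S_j$. By (i) and the Borel--Cantelli lemma, this scheme covers $S$.

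Now consider any stationary process, and put $p_{s,t}=P(X_{s+1}=1|X_{-t}^s)$. For $s\in S_j$ and $0\le t<m_j$, a shift by $t$ gives
$$
P(B_\pi,\ |p_{s,t}-\pi_s|>2/j)\le P(B^*_\pi,\ |p_{s+t}-\pi_{s+t}|>2/j).
$$
The integers $s+t$ are distinct and lie in $[j,N]$. By (ii), the sum of these probabilities over $\pi$, $s$ and $t$ is at most $|\Pi_j|j^2=m_jj^{-2}$. So there is a $t_j<m_j$, depending on the law but not on the path, with
$$
P(|p_{s,t_j}-h_s|>2/j\mbox{ for some }s\in S_j\cap\Lambda)\le j^{-2}.
$$
Almost surely this event occurs for only finitely many $j$.

It remains to compare $p_{s,t_j}$ with $p_s$. Let $V_n=Ep_n^2$. Since $p_s=E(p_{s,t}|X_0^s)$, stationarity gives $E(p_{s,t}-p_s)^2=V_{s+t}-V_s$. In particular $V_n$ is nondecreasing, and
$$
\sum_j\sum_{s\in S_j}E(p_{s,t_j}-p_s)^2\le\sum_{s\in S}(V_{s^+}-V_s)\le1.
$$
Hence $\max_{s\in S_j}|p_{s,t_j}-p_s|\to0$ almost surely. Therefore $\Delta=0$ almost surely, and (a) is proved.

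\bigskip\noindent{\sc Proof of part} (b).
Call the law $P$ of a Markov chain {\it positive} if every word has positive probability. Such a chain is mixing. We use the same letter for the law of $r$ independent copies. The functions
$$
g_P^+=P(X_1=1|X_{-\infty}^0),\qquad g_P^-=P(X_0=1|X_1^\infty)
$$
are taken in their versions that depend on finitely many coordinates. Call a word $w$ {\it free} if $P(ywz)=P(w)/4$ for all $y,z\in\{0,1\}$. We write $\oplus$ for addition modulo two.

The following perturbation is invisible in words of length $N+1$, which lets us decide when it starts to act.

\begin{lemma}\label{perturb}
Let $P$ be positive of order at most $N$. Let $F$ be a set of free words of length $N$, and let $\kappa:F\to\{0,1\}$, $0<\theta<1$ and $L\ge N+2$. There is a positive chain $Q$ of order at most $L-1$ with the following properties.
\begin{itemize}
\item[(i)] $Q=P$ on words of length $N+1$, and $Q\ge\theta P$ on words of length $L$.
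\item[(ii)] $g_Q^+=g_P^+$ unless $X_{-N+1}^0\in F$, and $g_Q^-=g_P^-$ unless $X_1^N\in F$.
\item[(iii)] If $t\le L-2$ is the first time $t\ge N$ at which $w=x_{t-N+1}^t$ is in $F$, then
$$
Q(X_{t+1}=1|X_0^t=x_0^t)=\theta/2+(1-\theta)(x_{t-N}\oplus\kappa(w)).
$$
\end{itemize}
\end{lemma}

\noindent{\sc Proof:}
On words of length $N+2$ put $\chi(ywz)=1$ if $w\notin F$, and $\chi(ywz)=2\cdot1_{\{z=y\oplus\kappa(w)\}}$ if $w\in F$. Because the words of $F$ are free, both marginals of $\chi P$ on $N+1$ consecutive symbols equal those of $P$. So $\chi P$ defines a stationary Markov measure $P'$ of order $N+1$, which need not be ergodic.

Let $Q$ be the stationary Markov measure of order $L-1$ that agrees with $\theta P+(1-\theta)P'$ on words of length $L$. It gives every word positive probability, so it is ergodic. For $m<L$,
$$
Q(x_0^m)=P(x_0^m)\Big(\theta+(1-\theta)\prod_{t=N}^{m-1}\chi(x_{t-N}^{t+1})\Big).
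$$
This gives (i). Appending a symbol next to an $N$-word outside $F$, on either side, leaves the product unchanged, which gives (ii). In (iii) the product is $1$ for $x_0^t$ and $2(x_{t-N}\oplus\kappa(w))$ for $x_0^t1$, while $P(x_0^t1)=P(x_0^t)/2$. This proves Lemma \ref{perturb}.

\bigskip
The next lemma repeats this perturbation until an error is nearly certain.

\begin{lemma}\label{round}
Fix a scheme. Let $P_0$ be positive with $P_0(g_{P_0}^-=1/2)\ge1/2$. Let $G\subseteq\{g^+_{P_0}=1/2\}$ depend on finitely many of $X_0,X_{-1},\dots$. Assume that there are $0<\rho\le1$ and finite sets $I$ of nonnegative integers, of arbitrarily large cardinality, such that
\begin{equation}\label{hyp}
\limsup_{n\to\infty}\frac1{|I|}\sum_{i\in I}P(D,\ n+i\in\Lambda,\ T^{n+i}X\in G)\ge\rho P(D)
\end{equation}
for every event $D$ and every positive $P$ with $P(G)=P_0(G)$.

Then for every $0<\theta\le1/2$ and every $m$ there are a positive chain $P_1$ and an integer $\ell$ such that:
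\begin{itemize}
\item[(i)] $P_1=P_0$ on words of length $m$;
\item[(ii)] $g^+_{P_1}=g^+_{P_0}$ outside $G$, and $P_1(g^\pm_{P_1}\ne g^\pm_{P_0})\le\theta$ for each sign;
\item[(iii)] with $P_1$-probability at least $1-2\theta$, some $t\in[m,\ell)$ satisfies
$$
\tau_t\le\ell\quad\mbox{and}\quad|h_t-P_1(X_{t+1}=1|X_0^t)|\ge(1-\theta)/2.
$$
\end{itemize}
\end{lemma}

\noindent{\sc Proof:}
Put $\beta=\rho\theta/40$, and choose $I$ with
\begin{equation}\label{size}
\theta^{r+1}\rho|I|/80\ge1/\beta.
\end{equation}
Let $G^-=\{g^-_{P_0}=1/2\}$. Let $H$ be the event that, for every $i\in I$, at least $M/4$ of the integers $a\in[0,M)$ satisfy $T^{i+a}X\in G^-$. By the ergodic theorem we can fix $M$ so that $P_0(H)\ge1-\theta$. Put $W=M+\max I$ and $\epsilon=1/(2W)$.

We update a pair $(P,D)$, starting from $(P_0,H)$, for as long as $P(D)\ge\theta$. Each step applies Lemma \ref{perturb} and removes from $D$ an event on which the scheme errs. We always take $N$ larger than $m$, the order of $P_0$, every earlier $L$, and the lengths of intervals that determine $G$, $H$ and the current $D$. Thus no step alters the probabilities of events, or the conditional probabilities, fixed in earlier steps. We shall maintain
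\begin{equation}\label{budget}
\sum_{\rm earlier\ steps}(\epsilon+P(F))\le\beta P(H\setminus D),
\end{equation}
where $P(F)$ is the total probability of the words used in a step. By Lemma \ref{perturb}(ii), this implies for each sign that
\begin{equation}\label{spoil}
P(g_P^\pm\ne g_{P_0}^\pm)\le\beta.
\end{equation}

Suppose that $P(D)\ge\theta$. Use (\ref{hyp}), the inclusion $D\subseteq H$, and an average over $a$. For infinitely many $n$ we find an $a\in[0,M)$ with
$$
\frac1{|I|}\sum_{i\in I}P(D,\ n+i\in\Lambda,\ T^{n+i}X\in G,\ T^{i+a}X\in G^-)\ge\frac{\rho\theta}5.
$$
Put $N=n-a$ and $w_t=X_{t-N+1}^t$, and note that $n+I\subseteq[N,N+W)$. Call an $N$-word {\it admissible} if it is free for $P$ and every past ending with it lies in $G$. For $t=n+i$ we have $t-N=i+a$. By (\ref{spoil}) and the Markov property, the last two conditions in the display therefore make $w_t$ admissible, outside an event of probability $2\beta$.

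The probability that $w_N,\dots,w_{N+W-1}$ are all distinct tends to one as $N\to\infty$, since the path is almost surely not eventually periodic. Let
$$
A_t=D\cap\{\tau_t\le\ell,\ w_t\mbox{ is admissible},\ w_N,\dots,w_{N+W-1}\mbox{ are distinct}\}.
$$
Taking first $n$ and then $\ell>N+W$ large, we obtain $D\in{\cal G}_\ell$ and
\begin{equation}\label{mass}
\sum_{t\in n+I}P(A_t)\ge\rho\theta|I|/10.
\end{equation}

Choose $F$ at random, including each admissible word independently with probability $\epsilon$. Choose the values of $\kappa$ by independent fair tosses. For $t\in n+I$, let $C_t$ be the part of $A_t$ on which $t$ is the first time from $N$ onward with $w_t\in F$, and
$$
|h_t-\theta/2-(1-\theta)(X_{t-N}\oplus\kappa(w_t))|\ge(1-\theta)/2.
$$
At least one of the two values of $\kappa(w_t)$ satisfies this inequality. A fixed point of $A_t$ therefore belongs to $C_t$ with probability at least $\epsilon(1-W\epsilon)/2=\epsilon/4$.

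The events $C_t$ are disjoint. Let $C\in{\cal G}_\ell$ be their union. By (\ref{mass}), the mean of $P(C)$ over $(F,\kappa)$ is at least $\epsilon\rho\theta|I|/40$. The mean of $\epsilon+P(F)$ is at most $2\epsilon$. So we can fix $(F,\kappa)$ with
$$
P(C)\ge\frac{\rho\theta|I|}{80}\,(\epsilon+P(F)).
$$
Apply Lemma \ref{perturb} with $L=2\ell+1$. On $C$ the scheme errs under $Q$ by at least $(1-\theta)/2$, and (\ref{size}) gives
$$
Q(C)\ge\theta^rP(C)\ge(\epsilon+P(F))/\beta.
$$
Replacing $(P,D)$ by $(Q,D\setminus C)$ thus preserves (\ref{budget}).

By (\ref{budget}) there can be at most $\beta/\epsilon$ steps. Let $P_1$, $D$ and $\ell$ be the final values. Then $P_1(H\setminus D)\ge1-2\theta$, which gives (iii). Part (ii) follows from admissibility and (\ref{spoil}), and part (i) from the choice of $N$. This proves Lemma \ref{round}.

\bigskip
We now pass to a limit. Fix $0<\gamma\le1/2$ and let $P_0$ be fair coin tossing. Obtain $P_e$ and $\ell_e$ from $P_{e-1}$ by Lemma \ref{round}, with $\theta=\gamma2^{-e}$, $m=m_e$, and a set $G_e$ specified below. Take $m_e$ larger than $e$, $m_{e-1}$, $2\ell_{e-1}+1$ and the order of $P_{e-1}$, where $m_0=\ell_0=0$. Take it also so large that, with $P_{e-1}$-probability at least $1-1/e$, every word of length at most $e$ has frequency in $X_1^{m_e}$ within $1/e$ of its probability. By induction,
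\begin{equation}\label{fair}
P_e(g^\pm_{P_e}\ne1/2)\le\gamma(1-2^{-e}),
\end{equation}
so the assumption of Lemma \ref{round} on $g^-$ persists.

The laws $P_e$ converge to a stationary law $P_\infty$, which agrees with $P_{e-1}$ on words of length $m_e$. Under $P_\infty$ the frequency of each word converges in probability, along $m_e$, to the probability of that word. Hence $P_\infty$ is ergodic. Statement (iii) of Lemma \ref{round} for $P_e$ involves only words of length at most $2\ell_e+1$, so it holds for $P_\infty$ too. The Borel--Cantelli lemma gives
\begin{equation}\label{fail}
P_\infty(\Delta\ge1/2)=1.
\end{equation}

To prove (b), take $\gamma=1/2$ and
$$
G_e=\{X_{-e+1}^0=10^{e-1}\}.
$$
These sets are disjoint, so $g^+_{P_{e-1}}=1/2$ on $G_e$. For every $c$, the differences $s_{i+c}-s_i$ are bounded along a subsequence. Hence there is a set $I$ with $c+1$ elements such that $n+I\subseteq S$ for infinitely many $n$. Along these $n$ we have $P(n+I\subseteq\Lambda)\to1$ for every positive chain $P$, because the scheme covers $S$. Mixing now gives (\ref{hyp}) with $\rho=P_{e-1}(G_e)$, and (\ref{fail}) follows.

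On $G_e$ all the functions $g^+_{P_k}$, $k\ge e$, equal $g^+_{P_e}$. For a sufficiently long word $x$ ending in $10^{e-1}$, we may therefore let $k\to\infty$ in $P_k(x1)=P_k(x)g^+_{P_e}(x)$. Thus $g^+_{P_e}$ is a version of $P_\infty(X_1=1|X_{-\infty}^0)$ on $G_e$. The sets $G_e$ cover every past except the one consisting of zeros. That past has probability zero, since $P_\infty$ is ergodic and $P_\infty(X_0=1)=1/2$. The conditional probability is locally constant at every other past, so the process is finitarily Markovian. This proves Theorem \ref{T3}.

\section{Proof of Theorem \ref{T4}}

Suppose that $f(n)=o(n)$. The numbers $\eta_n=\sup_{k\ge n}(f(k)+\sqrt k)/k$ decrease to zero. Define $S$ by $s_1=1$ and $s_{i+1}=s_i+\lceil1/(2\eta_{s_i})\rceil$. Its gaps tend to infinity, and those that start before $n$ are at most $\lceil1/(2\eta_n)\rceil$. For large $n$, therefore,
$$
|S\cap[0,n)|\ge n\eta_n\ge f(n)+\sqrt n .
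$$
The scheme of Theorem \ref{T3}(a) has the required properties.

Suppose instead that $f(n)\ge2\gamma n$ for infinitely many $n$, where $0<\gamma\le1/2$. We repeat the construction that led to (\ref{fail}), now with $G_e=\{g^+_{P_{e-1}}=1/2\}$. Only (\ref{hyp}) has to be checked.

Let $P$ be positive with $P(G_e)=P_{e-1}(G_e)$. By (\ref{fair}) this probability is at least $1-\gamma$. Along the integers $n$ with $f(n)\ge2\gamma n$, the hypothesis on $\Lambda$ and the ergodic theorem give
$$
\liminf\frac1n\,|\{0\le t<n:\ t\in\Lambda,\ T^tX\in G_e\}|\ge\gamma
\qquad\mbox{almost surely.}
$$
By Fatou's lemma, for every event $D$,
$$
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P(D,\ t\in\Lambda,\ T^tX\in G_e)\ge\gamma P(D).
$$
For any $c$, the upper limit of the averages over $c$ consecutive values of $t$ is at least as large. This is (\ref{hyp}) with $\rho=\gamma$ and $I=\{0,\dots,c-1\}$. Hence (\ref{fail}) holds, and Theorem \ref{T4} is proved.

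\end{document}
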